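# An Exact Small-Gain Theorem for the $\mathcal W_\infty$ Gain of the Mean of Nonlinear Itô Systems under Diffuse Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic $\mathcal W_\infty$ index measures the response of an expected value, whereas feedback acts on sample paths. This paper identifies a robustness margin that the index nevertheless gives exactly. The plants have additive, possibly degenerate noise and satisfy two controllability conditions. Their drift is a stable linear map plus a bounded smooth nonlinearity acting through the noise channel. Any number of copies of the plant are interconnected by a causal linear operator with a given $\mathcal L_2$ bound. The operator is *diffuse*: no single plant, over one unit of time, sends or receives much of the feedback. If its Sobolev gain times the incremental $\mathcal W_\infty$ index is below one, every sufficiently diffuse loop is incrementally stable in the quadratic Wasserstein distance. The constants do not depend on the number of plants, the graph, or the memory of the operator. Above this threshold no such uniform bound exists, even for one plant.

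**Keywords:** Stochastic Control, Robust Control, Small-Gain Theorem, $\mathcal W_\infty$ Control, Interacting Diffusions, Wasserstein Contraction.

## 1. Introduction

Induced gains matter in robust control because of the small-gain theorem. The reciprocal of the gain of a plant is a stability margin (Zames, 1966), and for plants with fading memory this margin is exact (Shamma, 1991). Stochastic versions measure the gain on sample paths, in mean square or almost surely (Dragan et al., 1997; Jiang and Lv, 2016). Such gains can be very conservative, since noise smooths a nonlinearity much as a dither signal does (Zames and Shneydor, 1976).

The $\mathcal W_\infty$ framework measures the output in a Sobolev norm (Aliyu and Boukas, 2011; Cardoso et al., 2021). Cardoso and Raffo (2026) have carried it over to linear Itô systems by applying this norm to the *expected* state, and have left nonlinear systems for future work. Their choice raises a basic question: against which feedback perturbations does a gain on the mean protect the system? In a linear loop the mean obeys a closed equation. In a nonlinear loop it does not, and the classical argument is unavailable.

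The closest results come from interacting diffusions. Contraction rates independent of the number of particles are known for weak interaction, in the $L^1$ Wasserstein distance (Eberle, 2016) and, at high noise, in the quadratic one (Liu et al., 2023). Monmarché (2026) studies contraction without global dissipativity. Bauerschmidt et al. (2025) reach the exact critical temperature for a class of reversible double-well models on complete graphs and on random graphs of diverging degree. Delarue and Tse (2021) deduce uniform-in-time propagation of chaos for exchangeable particles on the torus from the stability of the linearized mean-field equation. These results rest on weak interaction, reversibility, or exchangeability, and none gives an exact margin against dynamic uncertainty.

This work shows that the incremental $\mathcal W_\infty$ index of a single plant gives such a margin against feedback that is diffuse in space and time. The class includes networks with many weak links. It also includes arbitrary graphs with strong but slow links, and mixtures of the two. Links may be signed, nonreciprocal, delayed, and time-varying.

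The contributions, both under Assumption 1 below, are twofold: (i) we prove that sufficiently diffuse linear feedback below the margin preserves incremental stability in law, with constants independent of size and memory (Theorem 1); and (ii) we prove that the margin cannot be enlarged (Theorem 2). The main tool is a derivative of the *law* of the trajectory that forgets old perturbations even when the derivative of the trajectory does not (Lemma 3).

**Notation and definitions.** We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|_I$ for the $\mathcal L_2$ norm on an interval $I$, and $\|\cdot\|$ for that on $[0,\infty)$ and for the induced operator norm. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and $\mathsf d_2$ is the quadratic Wasserstein distance between laws. A prime denotes a derivative. A *test functional* is a continuously Fréchet differentiable function with bounded derivative. Spaces of continuous paths carry the supremum norm.

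Fix weights $\Gamma_0>0$ and $\Gamma_1\ge0$. Signals are extended by zero to negative times, and
$$
\|z\|_{\mathcal W}^2=\int_{\mathbb R}\big(|\Gamma_0^{1/2}z|^2+|\partial(\Gamma_1^{1/2}z)|^2\big)\,dt\in[0,\infty],\tag{1}
$$
where $\partial$ is the weak derivative. This norm is lower semicontinuous under local $\mathcal L_2$ convergence. For stacked signals, squared norms are summed over the plants. Inputs are locally square integrable.

## 2. Preliminaries

Two facts from Gaussian analysis will be used (Nualart, 2006; Pisier, 1986). First, if a functional $F$ of a Brownian motion is $c$-Lipschitz along Cameron–Martin directions, then $\|F-\mathbb EF\|_p\le C_p\,c$, whatever the dimension. Second, consider a diffusion with Lipschitz $C^1$ drift, noise $E\,dm$, deterministic initial state, and transition operators $P_{s,t}$. For a test functional $\psi$, the Clark–Ocone formula reads
$$
\psi(x(t))-\mathbb E\psi(x(t))=\int_0^t(P_{s,t}\psi)'(x(s))\,E\,dm(s).\tag{2}
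$$

Distances between laws will be bounded by the following criterion. It follows from the Riesz representation theorem and Theorem 8.3.1 of Ambrosio et al. (2008).

**Transport criterion.** Let $(\nu_\varepsilon)_{0\le\varepsilon\le1}$ be a weakly continuous curve of laws with finite second moments on a separable Hilbert space. Suppose that, for every test functional $F$, the map $\varepsilon\mapsto\int F\,d\nu_\varepsilon$ is $C^1$ and
$$
\Big|\frac{d}{d\varepsilon}\int F\,d\nu_\varepsilon\Big|\le c\Big(\int|F'|^2d\nu_\varepsilon\Big)^{1/2}.
$$
Then $\mathsf d_2(\nu_0,\nu_1)\le c$.

## 3. The $\mathcal W_\infty$ Index of a Nonlinear Itô System

Consider the plant
$$
\mathcal P:\quad dx=\big(f(x)+Bu+Dw\big)dt+E\,dm,\qquad z=h(x),\qquad f(x)=Ax+E\varphi(x),\tag{3}
$$
where $m$ is a standard Brownian motion, $u$ is a deterministic command, and $w$ is the disturbance.

**Assumption 1.** $A$ is Hurwitz, $E$ has full column rank, and the pairs $(A,E)$ and $(A,[B\;D])$ are controllable. The map $\varphi$ is bounded, and $\varphi$ and $h$ are $C^2$ with bounded first and second derivatives.

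The nonlinearity need not be small and the noise need not be large. Multistable and second-order plants are allowed. Throughout this section, $C$ depends only on the plant, and $C_T$ may also depend on $T$.

For deterministic inputs and a deterministic initial state, write $x=a+y$, where
$$
\dot a=Aa+Bu+Dw,\quad a(0)=x(0),\qquad dy=\big(Ay+E\varphi(a+y)\big)dt+E\,dm,\quad y(0)=0.\tag{4}
$$
Then $y(t)$ is the Ornstein–Uhlenbeck process $\int_0^te^{A(t-s)}E\,dm$ plus a term bounded by $C$.

**Lemma 1.** *There is $\lambda>0$ such that $|e^{At}|\le Ce^{-60\lambda t}$ and, for all deterministic inputs and all bounded $\psi$,*
$$
|P_{s,t}\psi(x)-P_{s,t}\psi(\tilde x)|\le C(1+|x-\tilde x|)\,e^{-60\lambda(t-s)}\sup|\psi|.\tag{5}
$$

*Proof.* This is a version of Harris' argument (Hairer and Mattingly, 2011). Fix $t_0$ with $|e^{At_0}|\le\frac12$. By (4), under any coupling, the states after time $t_0$ have expected distance at most $\frac12|x-\tilde x|+c_1$, for a constant $c_1>0$.

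Suppose $|x-\tilde x|\le4c_1$, and let $Q$ be the nondegenerate Gaussian law reached from $x$ when $\varphi=0$. Girsanov's theorem and the Cauchy–Schwarz inequality give $Q(O)^2\le CP_{s,s+t_0}(x,O)$ for every Borel set $O$, and likewise for $\tilde x$. Hence $P_{s,s+t_0}(x,O)+P_{s,s+t_0}(\tilde x,O^c)\ge c_2$ for some $c_2\in(0,1)$. A maximal coupling therefore succeeds with probability at least $c_2$.

Put $d(x,\tilde x)=1_{x\ne\tilde x}\big(1+\frac{c_2}{2c_1}|x-\tilde x|\big)$. One step reduces the expectation of $d$ by the factor $1-c_2/2$ if $|x-\tilde x|\le4c_1$, and by the factor $(1+\frac32c_2)/(1+2c_2)$ otherwise. Iteration gives (5). ∎

In particular, for $u=w=0$ the plant has a unique invariant law $\mu$, and all its moments are finite. Let $z^{u,w}$ be the output when $x(0)\sim\mu$. The **incremental $\mathcal W_\infty$ index** is
$$
\gamma^*=\sup\frac{\|\mathbb Ez^{u,w}-\mathbb Ez^{u,\tilde w}\|_{\mathcal W}}{\|w-\tilde w\|},\tag{6}
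$$
where the supremum is over deterministic $u,w,\tilde w$ with $0<\|w-\tilde w\|<\infty$. For $\varphi=0$ and $h(x)=x$, it is the gain of the mean considered by Cardoso and Raffo (2026).

Return to a deterministic initial state, and replace $(x(0),w)$ by $(x(0)+\varepsilon v,\,w+\varepsilon\omega)$, with $(v,\omega)$ deterministic. Let $V$ be the derivative of the solution at $\varepsilon=0$ for fixed noise. The derivative of $a$ is the solution of $\dot b=Ab+D\omega$, $b(0)=v$. Girsanov's theorem applied to (4) gives, for every test functional $G$ of the path on $[0,t]$,
$$
\mathbb E\,G'(x)[V]=\mathbb E\,G'(x)[b]+\mathbb E[G(x)S],\qquad S=\int_0^t(\varphi'(x)b)^\top dm.\tag{7}
$$
The recent size of the perturbation is measured by
$$
q(t)^2=e^{-4\lambda t}|v|^2+\int_0^te^{-4\lambda(t-s)}|\omega(s)|^2ds.
$$

**Lemma 2.** *For every test functional $\psi$ of the state,*
$$
|b(t)|\le Cq(t),\qquad\big|\mathbb E[\psi(x(t))S]\big|\le Cq(t)\,\|\psi'(x(t))\|_{4/3}.\tag{8}
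$$
*In particular,*
$$
|(P_{s,t}\psi)'|\le Ce^{-2\lambda(t-s)}\sup|\psi'|.\tag{9}
$$

*Proof.* The bound on $e^{At}$ gives $|b(t)|^2+\int_0^te^{-4\lambda(t-s)}|b|^2ds\le Cq(t)^2$.

Let $S_j$ be the part of $S$ coming from $I_j=[t-j-1,t-j]\cap[0,t]$. It is centered and known at time $t-j$. Applying (5) to the points $x(t-j)$ and $a(t-j)$ yields
$$
\|\mathbb E[S_j\mid x(t)]\|_1\le Ce^{-60\lambda j}\|b\|_{I_j}.
$$
Also $\|S_j\|_{16}\le C\|b\|_{I_j}$. Since $\|\cdot\|_8\le\|\cdot\|_1^{1/15}\|\cdot\|_{16}^{14/15}$, we obtain
$$
\|\mathbb E[S\mid x(t)]\|_8\le C\sum_je^{-4\lambda j}\|b\|_{I_j}\le Cq(t).
$$

Let $k(t)$ be the best constant in
$$
\|\psi(x(s))-\mathbb E\psi(x(s))\|_{8/7}\le k(t)\,\|\psi'(x(s))\|_{4/3},
$$
over all $s\le t$, all $\psi$, and all deterministic data. By Hölder's inequality, the second bound in (8) holds with $Ck(t)$ in place of $C$. Taking $\omega=0$ in (7) then gives
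$$
|(P_{s,t}\psi)'|\le Ce^{-2\lambda(t-s)}\big(1+k(t-s)\big)\big(P_{s,t}|\psi'|^{4/3}\big)^{3/4}.
$$
By Doob's weak-type inequality, the martingale $\mathcal M_s=P_{s,t}|\psi'|^{4/3}(x(s))$ satisfies $\mathbb E\sup_s\mathcal M_s^{6/7}\le7\mathcal M_0^{6/7}$. Thus (2) and the Burkholder–Davis–Gundy inequality give
$$
k(t)^2\le C\int_0^te^{-4\lambda s}\big(1+k(s)^2\big)ds.
$$
The same computation with the pathwise bound $|V(t)|\le e^{Ct}|v|$ shows that $k$ is finite. By Gronwall's lemma $k$ is bounded, which proves (8) and (9). ∎

**Remark 1.** By (9), $\gamma^*<\infty$ if $\Gamma_1=0$. It is also finite if $h$ is linear, as one sees by applying (9) to $f$ as well.

The next lemma replaces $V$ by a process that has the same effect on expectations and is small at the final time. That process need not be adapted.

**Lemma 3.** *Let $1\le\tau\le2T$. On an extension of the probability space there is a continuous process $U$ on $[0,\tau]$, with $U(0)=v$, such that $\mathbb E\,G'(x)[U]=\mathbb E\,G'(x)[V]$ for every test functional $G$, and*
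$$
\|U(\tau)\|_2\le Cq(\tau),\qquad\Big\|\sup_{[0,\tau]}|U|\Big\|_3\le C_T\big(|v|+\|\omega\|_{[0,\tau]}\big).\tag{10}
$$

*Proof.* By homogeneity, assume $|v|+\|\omega\|_{[0,\tau]}=1$. Let $P$ be the law of $y$ on $[0,\tau]$, let $Q$ be its law when $\varphi=0$, and put $Y=y(\tau)$. Under $Q$, the vector $Y$ is a nondegenerate Gaussian, and
$$
y(t)=\Theta(t)Y+\beta(t).
$$
Here $\Theta$ is deterministic with $\Theta(0)=0$ and $\Theta(\tau)=I$, and $\beta$ is a centered Gaussian bridge that is independent of $Y$ and vanishes at both ends. We regard path functionals as functions of $(Y,\beta)$.

The columns of $\Theta$ are Cameron–Martin directions, and $\varphi,\varphi'$ are bounded. Hence the Girsanov density $\Lambda=dP/dQ$ is Malliavin differentiable in $Y$, and each moment of $\Lambda$, $1/\Lambda$, and $\nabla_Y\Lambda$ is bounded by some $C_T$. The same holds for $\bar\Lambda=\mathbb E_Q[\Lambda\mid Y]$, by Jensen's inequality. Consequently $\Upsilon=\nabla_Y\log(\Lambda/\bar\Lambda)$ has moments bounded in the same way, and $\mathbb E_P[\Upsilon\mid Y]=0$.

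*The endpoint.* By (8) and the Hahn–Banach theorem, there is a vector field $g(Y)$ with $\|g\|_4\le Cq(\tau)$ such that
$$
\mathbb E_P[\psi(Y)S]=\mathbb E_P[\nabla\psi(Y)\cdot g]
$$
for every test functional $\psi$. Convergence in $L^2(Q)$ implies convergence in $L^{4/3}(P)$, so this identity extends by density to the Gaussian Sobolev space $W^{1,2}$. We apply it to $\psi(Y)=\mathbb E_P[G\mid Y]$, whose gradient is $\mathbb E_P[\nabla_YG+G\Upsilon\mid Y]$. This gives
$$
\mathbb E_P[GS]=\mathbb E_P\,G'[\Theta g]+\mathbb E_P[G\tilde S],\qquad\tilde S=\Upsilon\cdot g+S-\mathbb E_P[S\mid Y].
$$
We have $\mathbb E_P[\tilde S\mid Y]=0$ and $\|\tilde S\|_{7/2}\le C_T$. Therefore $H=\Lambda\tilde S$ satisfies $\mathbb E_Q[H\mid Y]=0$ and $\mathbb E_Q|H|^{13/4}\le C_T$.

*The bridge.* We use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $\tilde\beta$ be an independent copy of the Gaussian bridge. Differentiate $G$ along $\beta\sin\vartheta+\tilde\beta\cos\vartheta$ and use the orthogonal invariance of the law of $(\beta,\tilde\beta)$:
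$$
\begin{aligned}
\mathbb E_P[G\tilde S]&=\mathbb E_Q\big[(G(Y,\beta)-G(Y,\tilde\beta))\,H(Y,\beta)\big]\\
&=\int_0^{\pi/2}\mathbb E_Q\big[G'(Y,\beta)[\tilde\beta]\;H(Y,\beta\sin\vartheta+\tilde\beta\cos\vartheta)\big]\,d\vartheta.
\end{aligned}
$$
With $\vartheta$ independent and uniform on $[0,\pi/2]$, define
$$
U=b+\Theta g+\frac\pi2\,\frac{H(Y,\beta\sin\vartheta+\tilde\beta\cos\vartheta)}{\Lambda(Y,\beta)}\,\tilde\beta.
$$
By (7), $U$ has the required effect on expectations. The first bound in (10) holds because $U(\tau)=b(\tau)+g$. The second follows from Hölder's inequality, since $3<13/4$. ∎

## 4. A Small-Gain Theorem for Diffuse Feedback and Its Converse

Take $N\ge1$ copies of (3), with independent Brownian motions and arbitrary deterministic commands. Stack their signals and close the loop by
$$
w=r+\Delta z,\tag{11}
$$
where $r$ is deterministic. Let $\Pi_{i,I}$ restrict a signal to plant $i$ and to the time interval $I$. The class $\mathcal D(\kappa,K,\eta)$ consists of the causal linear operators $\Delta$ on $\mathcal L_2[0,\infty)$ such that
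$$
\|\Delta z\|\le\kappa\|z\|_{\mathcal W},\qquad\|\Delta\|\le K,\qquad\|\Delta\Pi_{i,I}\|\le\eta,\qquad\|\Pi_{i,I}\Delta\|\le\eta\tag{12}
$$
for all $z$, all $i$, and all intervals $I$ of length one. The last two conditions express diffuseness.

**Remark 2.** Diffuseness holds for a constant matrix whose block rows and columns have norm at most $\eta$. It also holds for a transfer matrix whose block rows and columns have $\mathcal H_2$ norm at most $\eta$. For *any* matrix $J$, the filter $J/(1+\theta s)$ is diffuse with $\eta=|J|/\sqrt{2\theta}$.

The loop is solved pathwise by Picard iteration. On a bounded interval, the solution is a $C^1$ function of the path $x(0)+Em$ and of $r$. By Gronwall's lemma, its derivative is bounded independently of $N$.

The following theorem is the main result.

**Theorem 1.** *Let Assumption 1 hold, let $\kappa\gamma^*<1$, and let $K<\infty$. There are $\eta>0$ and $C<\infty$, depending only on the plant, the weights, $\kappa$, and $K$, with the following property.*

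*Take any $N$, any $\Delta\in\mathcal D(\kappa,K,\eta)$, any command $u$, and any horizon $t_f$. Then the solutions of (3), (11) with data $(x_0,r)$ and $(\tilde x_0,\tilde r)$ can be realized on one probability space so that*
$$
\mathbb E\Big[|x(t_f)-\tilde x(t_f)|^2+\int_0^{t_f}|x-\tilde x|^2dt\Big]\le C\Big(|x_0-\tilde x_0|^2+\int_0^{t_f}|r-\tilde r|^2dt\Big).\tag{13}
$$

*Proof.* Constants may now depend on the weights, $\kappa$, and $K$, but never on $N$, $\Delta$, or the data. We assume $\eta\le1$.

At time $t$ the loop restarts from $x(t)$, with $r$ replaced by the *pending input*
$$
r_t=\big(r+\Delta(z1_{[0,t]})\big)1_{[t,\infty)}.
$$
The restarted loop again satisfies (12). Steps 1–4 follow a deterministic first-order perturbation $(v,\rho)$ of $(x(t),r_t)$, with $\rho\in\mathcal L_2$, through one block of time. We place the start of the block at $0$. Step 5 joins the blocks.

Let $T\ge\max(1,2/\lambda)$, to be chosen later, and put
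$$
\Phi_1=|v|^2+\int_0^\infty e^{-\lambda s}|\rho|^2ds,\qquad\Phi_2=\int_0^\infty e^{-s/T}|\rho|^2ds.
$$

*1) The loop of the means.* Let $\bar w=\mathbb Ew$ on $[0,2T]$ and $\bar w=0$ afterwards. Let $\bar x_i$ solve (3) with disturbance $\bar w_i$, and with the same command, initial state, and noise as $x_i$. These processes are independent.

For deterministic $\omega$, the derivative of $\mathbb Eh(\bar x_i(t))$ in the direction $(v_i,\omega_i)$ is
$$
\zeta_i(t)=(P_{0,t}h)'(x_i(0))\,v_i+\int_0^tR_i(t,s)\omega_i(s)\,ds,\qquad R_i(t,s)=\mathbb E\big[(P_{s,t}h)'(\bar x_i(s))\big]D,
$$
where $P_{s,t}$ refers to plant $i$.

To relate this to $\gamma^*$, start a comparison plant from $\mu$ at time $-1$. On $[-1,0]$, give it inputs that steer the linear equation in (4) from $0$ to $x_i(0)$. Afterwards give it $(u_i,\bar w_i)$. Its state at time $0$ is at expected distance at most $C$ from $x_i(0)$. By (5) and (9), its kernel $R_i^\circ$ satisfies $|R_i-R_i^\circ|(t,s)\le Ce^{-2\lambda t}$.

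Write $\zeta^\circ=R^\circ\omega$. Passing to the limit in difference quotients in (6) gives $\|R^\circ\omega\|_{\mathcal W}\le\gamma^*\|\omega\|$. With $q$ formed from the stacked $(v,\omega)$, Lemma 2 and the kernel comparison give
$$
|\zeta(t)|+|\zeta^\circ(t)|\le Cq(t),\qquad|\zeta(t)-\zeta^\circ(t)|^2\le Ce^{-4\lambda t}\big(|v|^2+t\|\omega\|^2_{[0,t]}\big).\tag{14}
$$

From now on, $\omega$ is the solution of the Volterra equation $\omega=\rho+\Delta\zeta$. By causality,
$$
(1-\kappa\gamma^*)\|\omega\|_{[0,t]}\le\|\rho\|_{[0,t]}+K\|\zeta-\zeta^\circ\|_{[0,t]}.
$$
Hence (14) and Gronwall's lemma yield $\|\omega\|_{[0,t]}^2\le C(|v|^2+\|\rho\|_{[0,t]}^2)$ for all $t$. Integrating against $\alpha e^{-\alpha t}dt$, we obtain, uniformly in $\alpha>0$,
$$
\int_0^\infty e^{-\alpha s}|\omega|^2ds\le C\Big(|v|^2+\int_0^\infty e^{-\alpha s}|\rho|^2ds\Big).\tag{15}
$$
In particular, $\|\zeta-\zeta^\circ\|^2\le C\Phi_1$.

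*2) The end of the block.* Each restart incurs an error proportional to the perturbation near the restart time. We therefore end the block where the perturbation is locally small. Put
$$
\ell(t)=e^{-\lambda t}|v|^2+\int_0^\infty e^{-\lambda|t-s|}|\omega(s)|^2ds.
$$
Since $T\ge2/\lambda$, we have $\int_T^{2T}e^{-\lambda|t-s|}dt\le Ce^{-s/T}$. By (15), there is a deterministic $\tau\in[T,2T]$ such that
$$
\ell:=\ell(\tau)\le\frac CT(Z+\Phi_2),\qquad\text{where }Z:=|v|^2+\|\omega\|^2_{[0,\tau]}.\tag{16}
$$
The definition of $q$ also gives
$$
q(\tau)^2+\int_{\tau-1}^\infty e^{-\lambda(s-\tau)}q(s)^2ds\le C\ell,\qquad\int_0^\tau q^2ds\le CZ.\tag{17}
$$

*3) A derivative of the closed-loop law.* By the last condition in (12), $\int_0^tw_i\,ds$ is a $C_T\eta$-Lipschitz functional of the noise for $t\le2T$. Gaussian concentration and Gronwall's lemma give
$$
\|x_i(t)-\bar x_i(t)\|_6\le C_T\eta,\qquad t\le2T.\tag{18}
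$$

Let $\bar x^\varepsilon$ be obtained from $\bar x$ by using the data $(x_0+\varepsilon v,\,\bar w+\varepsilon\omega)$. The path that drives the perturbed closed loop is then
$$
x_0+\varepsilon v+Em(t)=\bar x^\varepsilon(t)-\int_0^t\big(f(\bar x^\varepsilon)+Bu+D(\bar w+\varepsilon\omega)\big)ds.
$$
Thus a test functional of the perturbed closed-loop path is a test functional of $\varepsilon$ and of the independent paths $\bar x_1^\varepsilon,\dots,\bar x_N^\varepsilon$.

Differentiate its expectation at $\varepsilon=0$. Conditioning on the other plants, we may replace the derivative of $\bar x_i^\varepsilon$ by the process $U_i$ of Lemma 3. We construct these processes independently for different $i$. It follows that the derivative of $\mathbb EG(x)$ in the direction $(v,\rho)$ equals $\mathbb E\,G'(x)[X]$, where $X$ solves
$$
X(t)=U(t)+\int_0^t\Big(f'(x)X-f'(\bar x)U+D\Delta\big(h'(x)X-\zeta\big)\Big)ds\tag{19}
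$$
on $[0,\tau]$. Here we used $\omega=\rho+\Delta\zeta$.

Write $h'(x)X=\zeta+\xi+e_0$ on $[0,\tau]$, with
$$
\xi=h'(\bar x)U-\zeta,\qquad e_0=h'(x)(X-U)+\big(h'(x)-h'(\bar x)\big)U,
$$
both extended by zero. The components $\xi_i$ are independent, and they are centered by Lemma 3. Cross terms therefore vanish, and the third condition in (12) together with (10) gives $\mathbb E\|\Delta\xi\|^2\le C_T\eta^2Z$. Moreover, (10), (18), and Hölder's inequality give
$$
\sum_i\mathbb E\big[|x_i(t)-\bar x_i(t)|^2|U_i(t)|^2\big]\le C_T\eta^2Z.
$$
Since $f'$ and $h'$ are bounded and Lipschitz, Gronwall's lemma applied to (19) yields
$$
\mathbb E\Big[\sup_{[0,\tau]}|X-U|^2+\|e_0\|^2+\|\Delta\xi\|^2\Big]\le C_T\eta^2Z,\qquad\mathbb E\sup_{[0,\tau]}|X|^2\le C_TZ.\tag{20}
$$

The perturbation handed to the next block is
$$
v^+=X(\tau),\qquad\rho^+=\hat\omega\,1_{[\tau,\infty)},\qquad\text{where }\hat\omega=\rho+\Delta\big(\zeta1_{[0,\tau]}+\xi+e_0\big).
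$$
Let $\Phi_1^+$ and $\Phi_2^+$ be its functionals, with time measured from $\tau$.

*4) A dissipation inequality.* Choose $\kappa_1>\kappa$ with $4\delta:=1-(\kappa_1\gamma^*)^2>0$. Then choose $M$ with $\kappa^2/\kappa_1^2+K^2/M<1$. For $\rho$ supported in $[t,\infty)$, define an available storage in the sense of Willems (1972):
$$
\Sigma_t(\rho)=\sup_{\varsigma,\,e}\Big\{\|\rho+\Delta(\varsigma+e)\|^2-\kappa_1^2\|\varsigma\|_{\mathcal W}^2-M\|e\|^2\Big\},
$$
where $\varsigma$ and $e$ are supported in $[t,\infty)$. By (12), the expression in braces is uniformly concave in $(\varsigma,e)$. Hence $\Sigma_t$ is a quadratic form with $\|\rho\|^2\le\Sigma_t(\rho)\le C\|\rho\|^2$.

Let $\chi$ equal $1$ before $\tau-1$, vanish after $\tau$, and be linear in between. Put $e_1=\zeta1_{[0,\tau]}-\chi\zeta^\circ$. By Step 1, causality, and (17),
$$
\|\chi\zeta^\circ\|_{\mathcal W}\le\gamma^*\|\omega\|_{[0,\tau]}+C\sqrt\ell,\qquad\|e_1\|^2\le C(\Phi_1+\ell).
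$$
In the supremum defining $\Sigma_0(\rho+\Delta\xi)$, take $(\varsigma,e)=(\chi\zeta^\circ,e_0+e_1)$ on $[0,\tau]$ and optimize after $\tau$. This gives, pathwise,
$$
\Sigma_\tau(\rho^+)+\|\hat\omega\|^2_{[0,\tau]}\le\Sigma_0(\rho+\Delta\xi)+\kappa_1^2\|\chi\zeta^\circ\|_{\mathcal W}^2+M\|e_0+e_1\|^2.
$$
Because $\xi$ is centered, $\mathbb E\Sigma_0(\rho+\Delta\xi)=\Sigma_0(\rho)+\mathbb E\Sigma_0(\Delta\xi)$. On $[0,\tau]$ we have $\hat\omega=\omega+\Delta(\xi+e_0)$. Using (20) and $|v|^2\le\Phi_1$, we find
$$
\mathbb E\Sigma_\tau(\rho^+)\le\Sigma_0(\rho)-2\delta Z+C_1(\Phi_1+\ell)+C_T\eta Z.\tag{21}
$$
Here and below, $C_1\ge1$ is a sufficiently large constant that does not depend on $T$.

After time $\tau$ we have $\rho^+=\omega-\Delta(\zeta1_{[\tau,\infty)})+\Delta(\xi+e_0)$. By the integration used for (15), the causal operator $\Delta$ also has gain at most $K$ for a decreasing exponential weight. Thus (10), (14), (17), and (20) give
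$$
\mathbb E\Phi_1^+\le C_1\ell+C_T\eta Z.\tag{22}
$$

Next, $\|\rho\|_{[0,\tau]}^2=\|\omega-\Delta\zeta\|^2_{[0,\tau]}\le CZ$ and $\mathbb E\|\hat\omega-\rho\|^2\le(C+C_T\eta)Z$. Since $2e^{-\tau/T}\le\frac34$, it follows that $\Phi_2\le\frac34\mathbb E\Phi_2^++(C+C_T\eta)Z$. Therefore
$$
\mathbb E\Phi_2^+\ge\tfrac43\Phi_2-C_1Z-C_T\eta Z.\tag{23}
$$

Put $\delta_1=\delta/C_1\le\frac14$, and define
$$
\Psi=\Sigma+C_1\Phi_1-\delta_1\Phi_2.
$$
Since $\Phi_2\le\|\rho\|^2\le\Sigma$, we have $0\le\Psi\le C(|v|^2+\|\rho\|^2)$. Combining (21)–(23) gives
$$
\mathbb E\Psi^+-\Psi\le-\delta Z-\tfrac13\delta_1\Phi_2+(C_1+C_1^2)\ell+C_T\eta Z.
$$
By (16), we can fix $T$ so large that $(C_1+C_1^2)\ell\le\frac14\delta Z+\frac13\delta_1\Phi_2$. We then fix $\eta$ so small that $C_T\eta\le\frac14\delta$. With these choices,
$$
\mathbb E\Psi^++\tfrac12\delta Z\le\Psi.\tag{24}
$$

*5) Joining the blocks.* Let $\nu$ be Lebesgue measure on $[0,t_f]$ plus a unit mass at $t_f$, and let $F$ be a test functional on $L^2(\nu)$. Given $r$ and a continuous past path on $[0,t]$, let $\mathbb E_t$ denote expectation for the loop continued from these data. Then $F_t=\mathbb E_tF(x)$ is a test functional of the data.

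Perturb the past path in a continuous direction $X$, and perturb $r$ in a direction $\rho_0\in\mathcal L_2$. This induces a perturbation $(v,\rho)$ of $(x(t),r_t)$. Let $\Psi_t$ be the corresponding value of $\Psi$. We claim that, for a suitable constant $C_2$ and all data and directions,
$$
\big|F_t'[X,\rho_0]\big|^2\le\mathbb E_t|F'(x)|^2\,\Big(\int_{[0,t]}|X|^2d\nu+C_2\Psi_t\Big).\tag{25}
$$

For $t\ge t_f$, this is the Cauchy–Schwarz inequality. Suppose it holds at all times at least $t+T$. Extend $X$ over the block that starts at $t$ by (19). The Markov property and Step 3 give
$$
F_t'[X,\rho_0]=\mathbb E_t\,F'_{t+\tau}[X,\rho_0].
$$
By (20), the block adds at most $(2T+1)C_TZ$ to the expectation of $\int|X|^2d\nu$. By (24), the decrease of $C_2\Psi$ compensates for this if $C_2=2(2T+1)C_T/\delta$. The Cauchy–Schwarz inequality gives (25) at time $t$, and backward induction proves the claim.

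By causality, we may assume that $r=\tilde r$ after $t_f$. Apply (25) with $t=0$ along the segment from $(x_0,r)$ to $(\tilde x_0,\tilde r)$. The transport criterion in $L^2(\nu)$ then gives (13). ∎

Say that $\Delta$ has *memory $L$* if $\Delta z$ vanishes after $s+L$ whenever $z$ vanishes after $s$.

**Corollary 1.** *In Theorem 1, suppose that $\Delta$ has memory $L$. Consider two runs with equal inputs and square-integrable initial states independent of the noise. Then*
$$
\mathsf d_2\big(x(t),\tilde x(t)\big)\le Ce^{-ct/(1+L)}\,\mathsf d_2\big(x(0),\tilde x(0)\big).
$$
*If $\Delta$ is a constant matrix and the inputs are constant, the network has a unique invariant law $\pi$ with finite second moment, and $\operatorname{Var}_\pi\psi\le C\int|\psi'|^2d\pi$ for all test functionals $\psi$. The constants $c,C>0$ do not depend on $N$, $\Delta$, or $L$.*

*Proof.* Let $d(t)$ be the distance $\mathsf d_2$ between the laws of $(x(t),\,r_t-r1_{[t,\infty)})$ in the two runs. Restarting Theorem 1 at time $s$ gives $\mathsf d_2(x(t),\tilde x(t))\le Cd(s)$ for $t\ge s$. It also gives, on any horizon, a coupling with $\mathbb E\int_s^{t_f}|x-\tilde x|^2\le Cd(s)^2$.

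For $s+L\le t\le t_f$, this coupling shows that
$$
d(t)^2\le\mathbb E|x(t)-\tilde x(t)|^2+C\,\mathbb E\int_{t-L}^t|x-\tilde x|^2.
$$
The integral of the right side over $t$ is at most $C(1+L)d(s)^2$. Hence $d(t)\le\frac12d(s)$ for some $t\in[s+1,\,s+C(1+L)]$, and iteration proves the first claim.

In the constant case, the contraction gives $\pi$. It also gives $|(P_t\psi)'|^2\le Ce^{-2ct}P_t|\psi'|^2$ for the network semigroup (Kuwada, 2010). Insert this in (2) and let $t\to\infty$. ∎

The next theorem shows that the threshold is exact. Its proof adapts the classical device of repeating a worst-case experiment (Shamma, 1991).

**Theorem 2.** *Let Assumption 1 hold and let $\kappa\gamma^*>1$, where $\gamma^*=\infty$ is allowed. There is $K<\infty$ such that the following properties hold.*

1. *For every $N\ge1$, $\eta>0$, and $C<\infty$, there are $\Delta\in\mathcal D(\kappa,K,\eta)$, data, and a horizon for which no coupling satisfies (13).*
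2. *If $h$ is bounded, there are $L,c,C>0$ with the following property. For every $N$, some $\Delta\in\mathcal D(\kappa,K,K/\sqrt N)$ with memory $2L$ admits two runs that differ only in $r$ on $[0,L]$, and whose outputs on $[t,t+2L]$ have laws at total variation distance at least $1-Ce^{-cN}$ for all $t\le e^{cN}$.*

*Proof.* Choose $T_0\ge1$ and $u,w,\tilde w$ for which the ratio in (6), with both norms taken on $(0,T_0)$, exceeds $1/\kappa$. Let $\omega$ be $\tilde w-w$, normalized on this interval.

The Sobolev space on $(0,T_0)$ embeds injectively in $\mathcal L_2$, so $\mathcal L_2$ functionals are dense in its dual. Hence there is $p\in\mathcal L_2$, with $|\langle p,z\rangle|\le\|z\|_{\mathcal W(0,T_0)}$ for all $z$, such that the $C^1$ function
$$
G(\theta)=\langle p,\mathbb Ez^{u,w+\theta\omega}\rangle
$$
has a chord of slope greater than $1/\kappa$. Take $\theta^*$ with $G'(\theta^*)>1/\kappa$. Take $\kappa_0\le\kappa$ with $\kappa_0G'(\theta^*)>1$, and put
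$$
g(\theta)=\theta^*+\kappa_0\big(G(\theta)-G(\theta^*)\big).
$$

*The feedback.* Divide time into slots of length $L\ge T_0+1$, and group them into rounds of $k$ slots. A *cell* is one plant during the last $T_0$ units of one slot, so a round has $n=kN$ cells. In each cell of round $j$, apply time shifts of $u$ and $w+\theta_j\omega$. Apply zero inputs outside the cells. Start from $x(0)=0$ and a chosen $\theta_0$, and set
$$
\theta_{j+1}=\theta^*+\kappa_0\Big(\frac1n\sum_{\text{cells of round }j}\langle p,z\rangle-G(\theta^*)\Big).
$$
This has the form (11). By the Cauchy–Schwarz inequality, its linear part belongs to $\mathcal D(\kappa,K,K/\sqrt n)$ with $K=\kappa\|p\|$.

We claim that, for every compact interval $I$ and every $\varepsilon>0$, there are $L$ and $c'>0$ such that
$$
\mathbb P\big(\theta_0,\dots,\theta_j\in I,\ |\theta_{j+1}-g(\theta_j)|>\varepsilon\big)\le3e^{-c'n}\tag{26}
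$$
for all $j$, $k$, and $N$.

While the parameters stay in $I$, each $x_i$ is an Ornstein–Uhlenbeck process $o_i$ plus a term bounded uniformly in $L$. Condition on the past at the start of round $j$. Each cell is preceded by a rest of length $L-T_0$. By (9) and the invariance of $\mu$, the conditional mean of $\theta_{j+1}$ differs from $g(\theta_j)$ by at most
$$
Ce^{-2\lambda(L-T_0)}\Big(1+\frac1n\sum_i|o_i|\Big),
$$
where the $o_i$ are evaluated at the start of the round. The bracket is bounded by a constant outside an event of probability $e^{-n}$. For large $L$, the difference is then at most $\varepsilon/2$.

By (2), (9), and Young's inequality, the conditional fluctuation of $\theta_{j+1}$ is a stochastic integral with quadratic variation at most $C/n$. The exponential martingale inequality proves (26).

*1) Failure of the uniform bound.* Fix $j_0$. Since $g'(\theta^*)>1$, there is $\vartheta>0$ such that the first $j_0$ iterates of $\theta^*+\vartheta$ under $g$ are at least $\theta^*+\vartheta$. Compare the runs with $\theta_0=\theta^*$ and $\tilde\theta_0=\theta^*+\vartheta$.

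Choose $I$ containing a neighborhood of both finite orbits. Then take $\varepsilon$ small and $k$ large. We obtain $K/\sqrt n\le\eta$ and, by (26),
$$
|\theta_j-\tilde\theta_j|\ge\vartheta/2\quad\text{for }1\le j\le j_0
$$
with probability at least $\frac12$ under any coupling. Over rounds $0,\dots,j_0$, this implies
$$
K^2\sup|h'|^2\;\mathbb E\int|x-\tilde x|^2dt\ge\tfrac18\,nj_0\vartheta^2,\qquad\text{whereas}\qquad\|r-\tilde r\|^2=n\vartheta^2.
$$
Since $j_0$ is arbitrary, the first property follows.

*2) Exponentially long memory.* If $h$ is bounded, so is $G$. On each side of $\theta^*$ there is then a nearest point $\theta_\pm$ at which $G'=\frac12G'(\theta^*)$. Replace $\theta^*$ by a maximizer of $G'$ on $[\theta_-,\theta_+]$.

Both chords from $\theta^*$ to $\theta_\pm$ have slope less than $G'(\theta^*)$. Choose $1/\kappa_0$ above these two slopes and above $1/\kappa$, but below $G'(\theta^*)$. Then $g$ is increasing on $[\theta_-,\theta_+]$. For small $\vartheta$, it maps each of $[\theta_-,\theta^*-\vartheta]$ and $[\theta^*+\vartheta,\theta_+]$ into its own interior.

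Take $k=1$ and start one run in each interval. By (26), each run remains in its interval for $e^{c'N/2}+2$ rounds, outside an event of probability $Ce^{-c'N/2}$. The output on $[t,t+2L]$ contains a full slot and so determines the next $\theta_j$. This proves the second property. ∎

## 5. Illustrative Example

Consider a noisy firing-rate unit followed by a filter:
$$
dx_1=(-x_1+w)\,dt+\sigma\,dm_1,\qquad dx_2=\big(-x_2+\operatorname{erf}(\beta x_1/\sqrt2)+u\big)dt+\sigma\,dm_2,\qquad z=x_2.
$$
Take $\beta,\sigma>0$ and $\Gamma_0=\Gamma_1=1$. Assumption 1 holds.

When $x(0)\sim\mu$, the variable $x_1(t)$ is Gaussian with variance $\sigma^2/2$. Its mean $a$ solves $\dot a=-a+w$. Therefore
$$
\frac{d}{dt}\mathbb Ez+\mathbb Ez=\operatorname{erf}\Big(\frac{a}{\sqrt{2\beta^{-2}+\sigma^2}}\Big)+u.
$$
For these weights, the norm (1) of an increment of $\mathbb Ez$ equals the $\mathcal L_2$ norm of the increment of the right side. The map $w\mapsto a$ has gain one, and the error function is steepest at zero. Small, slowly varying disturbances approach both bounds, so
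$$
\frac1{\gamma^*}=\frac12\sqrt{\pi\,(2\beta^{-2}+\sigma^2)}.
$$
For $\beta=10$ and $\sigma=1$, the margin is about $0.895$. The classical small-gain theorem, applied pathwise with the slope bound of the sigmoid, gives about $0.125$.

Fix $\kappa<1/\gamma^*$, and let $J$ be a matrix of any size with $|J|\le\kappa$. Theorem 1 covers $\Delta=J/(1+\theta s)$ on every graph, once $\theta$ exceeds a constant independent of $J$ and $N$. If the rows and columns of $J$ are small enough, it also covers $\Delta=J$ and, for fixed $0<\epsilon<1$, the lead coupling $J(1+s)/(1+\epsilon s)$. The latter has $\mathcal L_2$ gain $|J|/\epsilon$ but Sobolev gain only $|J|$, which shows the role of the derivative term in the index.

## 6. Conclusion

For the plants of Assumption 1, the reciprocal of the incremental $\mathcal W_\infty$ gain of the mean is the exact margin for uniform incremental stability in law under diffuse linear feedback. The margin is computed from one plant driven by deterministic disturbances, and the guarantee is independent of the size, graph, and memory of the interconnection. Minimizing this index therefore maximizes a robustness margin, even though the index involves only an expected value.

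The proof gives no practical estimate of the admissible $\eta$, and the boundary case $\kappa\gamma^*=1$ is not decided. Nonlinear feedback operators, superlinear drifts, and the synthesis of controllers that minimize (6) are not treated.
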